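# Binary inhibitory networks attain the optimal synaptic capacity for familiarity memory far beyond the Willshaw load

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many functional synapses a network of $m$ neurons needs in order to recognise $M$ random patterns of activity $k$ by thresholding a quadratic energy. Sacramento and Wichert (2012) found, under a binomial approximation, that inhibitory Willshaw learning has a diverging synaptic capacity at the load $M\approx 2m^2\ln k/k^2$. We determine the optimal synaptic capacity throughout the range between that load and $m^2$. The least number of synapses is asymptotic to $KM/\ln(m^2/M)$, where $K$ is a relative entropy fixed by the two error rates. The lower bound holds for real weights and any learning rule, and binary inhibitory synapses attain it. Apart from thin margins at the ends of the range, they attain it without any omission error. We also give a local, one-pass rule that comes within an explicit constant factor of the optimum when a positive omission rate is allowed.

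## 1 Introduction

People can tell whether they have seen a picture before, even after single exposures to thousands of them (Standing, 1973). In the usual model of this ability, a network of $m$ binary neurons learns a set of random patterns

$$\mathcal S=\{\mathbf x^1,\dots,\mathbf x^M\}\subset\{0,1\}^m,$$

each with about $k$ active units. A query is declared familiar when its energy falls below a threshold (Bogacz et al., 2001). The network makes an omission error when it rejects a learned pattern, and a commission error when it accepts a novel one. The best local linear rule stores a bounded number of patterns per synapse (Greve et al., 2009), and the discrete synapses studied by Barrett and van Rossum (2008) also carry a bounded amount of information.

The situation changes if silent synapses can be pruned and only functional ones are counted, as proposed by Knoblauch et al. (2010). Sacramento and Wichert (2012) applied this measure to the inhibitory Willshaw rule, which removes a synapse at the first coincidence of its two neurons. The rule makes no omission errors. With $N$ functional synapses and commission rate $\epsilon$, their binomial approximation gives

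$$M\approx\frac{2m^2\ln k}{k^2},\qquad \frac MN\approx\frac{2\ln k}{\ln(1/\epsilon)}.\tag{1}$$

The number of patterns per synapse diverges, but the load is smaller than $m^2$ by a factor of almost $k^2$. Their analysis leaves open whether this loss is necessary, and whether another rule could exceed (1).

Neighbouring problems suggest an answer. An unrestricted membership tester needs $\log_2(1/\epsilon)$ bits per item (Carter et al., 1978), and a relative entropy replaces this quantity when both errors are allowed (Guo and Li, 2026). Sparse perceptrons with independent inputs have been analysed by the replica method (Bouten et al., 1990; Xu et al., 2025) and, in a planted version, rigorously (Niles-Weed and Zadik, 2021). In associative memories, pruning or clipping Hebbian weights raises the information per remaining synapse (Chechik et al., 1998; Knoblauch, 2016; Feng and Brunel, 2022). These results do not give the capacity of the energy discriminator, whose $\binom m2$ synaptic inputs are all functions of the same $m$ bits.

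Here we first bound the load of every such discriminator, and then show that binary inhibitory networks meet the bound. In the model of Sacramento and Wichert, and still with no omission errors, the optimum is

$$\frac MN\sim\frac{\ln(m^2/M)}{\ln(1/\epsilon)}\tag{2}$$

from just above the Willshaw load to just below $m^2$. Equation (1) is the end point of this curve, and its ratio $M/N$ cannot be improved. Finally, we show that a softened Willshaw rule keeps a diverging synaptic capacity at the higher loads.

## 2 Results

All limits are taken as $m,k\to\infty$, with coding rate $f=k/m\le 1/2$. We abbreviate "with probability tending to one" to w.h.p. Patterns are independent. They have either *fixed* activity (uniform among vectors with $k$ ones) or *binomial* activity (independent entries of mean $f$).

A network has symmetric real weights, no self-couplings and a threshold $\Theta$. It accepts $\mathbf x$ when

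$$H(\mathbf x)=-\sum_{i<j}w_{ij}(x_i-a)(x_j-a)\le\Theta.$$

Unless stated otherwise, results hold in both of the following settings.

- The *plain* setting is that of (1): fixed activity, $f\to0$ and $a=0$.
- The *mean-corrected* setting has $a=f$, either activity model and any $f\le1/2$.

Given the network, $p_{10}$ is the fraction of learned patterns it rejects, and $p_{01}$ is the probability that it accepts an independent pattern. Fix $\delta\ge0$ and $\epsilon>0$ with $\delta+\epsilon<1$. The network is *accurate* if $p_{10}\le\delta$ and $p_{01}\le\epsilon$. Define

$$K=K(\delta,\epsilon)=(1-\delta)\ln\frac{1-\delta}{\epsilon}+\delta\ln\frac{\delta}{1-\epsilon},$$

so that $K(0,\epsilon)=\ln(1/\epsilon)$.

A functional synapse is an unordered pair $ij$ with $w_{ij}\neq0$. For a budget of $N$ such synapses we write

$$F=N\Big/\binom m2,\qquad\Lambda=\ln(1/F),\qquad\lambda=Nf^2\sim Fk^2/2.$$

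Thus $\lambda$ is asymptotically the mean number of functional synapses inside a pattern. The Willshaw rule operates at $\lambda\approx\ln(1/\epsilon)$.

Two standard facts are used repeatedly. First, suppose a function of $M$ independent arguments changes by at most $b$ when one argument is replaced. It then deviates from its mean by $y$ or more in a given direction with probability at most $\exp(-2y^2/(Mb^2))$ (McDiarmid, 1989). Second, the moment generating function of a hypergeometric variable is at most that of the corresponding binomial, so Chernoff bounds apply to it (Hoeffding, 1963). The letters $c$ and $C$ denote positive constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

### 2.1 Upper bound on the pattern load

Real weights cannot be enumerated, so we count the decisions they produce on a large auxiliary sample. This method is due to Vapnik and Chervonenkis (1971) and Devroye (1982).

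**Theorem 1.** *Fix $\eta>0$. Suppose that $N\ge1$, that $M/N\to\infty$ and that*

$$M\ge(1+\eta)\,\frac{N\min\{\Lambda,\,2\ln k\}}{K}.$$

*Then w.h.p. no network with at most $N$ functional synapses is accurate.*

*Proof.* Choose $\epsilon'\in(\epsilon,1-\delta)$ with $(1+\eta)K(\delta,\epsilon')>K$, and an integer $r$ with $\epsilon+1/r<\epsilon'$. Draw a pool of $n=rM$ independent patterns, and let a uniformly random set of $M$ indices specify $\mathcal S$.

If an accurate network exists, select one using $\mathcal S$ alone. The other $n-M$ patterns are independent of it. With conditional probability $1-o(1)$ it therefore accepts at most $\epsilon'n$ members of the pool.

On the other hand, a fixed set of at most $\epsilon'n$ indices contains $(1-\delta)M$ or more learned indices with probability at most $e^{-MK(\delta,\epsilon')}$. Let $\Pi$ be the number of subsets of the pool that are accepted sets of networks within the budget. By a union bound, it suffices to show that w.h.p.

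$$\ln\Pi\le N\min\{\Lambda,2\ln k\}+o(M).\tag{3}$$

As $\psi$ ranges over a function space of dimension at most $d\le n$, the sets $\{\psi\le0\}$ cut at most $(en/d)^d$ subsets from $n$ points (Vapnik and Chervonenkis, 1971; Sauer, 1972). For $d=O(N)$ this is $e^{o(M)}$. There are at most $(e/F)^N$ supports of size $N$, each giving a space of dimension at most $N+1$. This proves the first bound in (3).

For the second, note that $|\mathbf x|^2/k^2\to1$ in $L^1$, where $|\mathbf x|=\sum_ix_i$. Hence w.h.p. the pool activates at most $nk^2$ pairs and $2nk$ neurons.

Suppose that $s$ functional synapses lie on activated pairs. The remaining ones have $t\le2(N-s)$ activated end points. On the pool, $H-\Theta$ lies in the span of the constant, the monomials $x_ix_j,x_i,x_j$ of the $s$ pairs, and the $t$ further monomials $x_i$. This space has dimension at most $3N+1$. The number of such spaces is at most

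$$\sum_{2s+t\le2N}\frac{(nk^2)^s}{s!}\frac{(2nk)^t}{t!}\le k^{2N}\Big(\frac{en}{N}\Big)^{3N}=k^{2N}e^{o(M)}.$$

This completes (3). ∎

### 2.2 Maximal pattern load of binary inhibitory networks

We now consider the regime

$$F\to0,\qquad\lambda\to\infty,\qquad M\sim\alpha N\Lambda,\tag{4}$$

with $\alpha>0$ fixed. Here $N=o(M)$ and eventually $\Lambda\le2\ln k$. Theorem 1 excludes $\alpha>1/K$. A network is *binary inhibitory* if all its weights lie in $\{0,-1\}$.

**Theorem 2.** *Assume (4) with $\alpha<1/K$. Then w.h.p. an accurate binary inhibitory network with at most $N$ functional synapses exists, in each of the following cases:*

*(a) $\delta>0$;*

*(b) $\delta=0$, the setting is plain, and $\min\{\lambda,\Lambda\}/\ln\ln k\to\infty$.*

We prove (a) here and (b) in section 2.3. Identify a binary inhibitory network with its graph $G$ of functional synapses, and write $H_G$ for its energy. Let $|G|$ be the number of edges and $d_i$ the degrees, and put

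$$S(G)=\sum_id_i^2,\qquad V(G)=\sum_i\Big(d_i-\frac{2|G|}m\Big)^2=S(G)-\frac{4|G|^2}{m}.$$

Let $\xi_i=(x_i-f)/\sqrt{f(1-f)}$, and let $\xi_e=\xi_i\xi_j$ for $e=ij$. With $\sigma=f(1-f)\sqrt N$, the standardised energy and its purely quadratic part are

$$Y_G=\frac{H_G-(f-a)^2|G|}{\sigma},\qquad Z_G=\frac1{\sqrt N}\sum_{e\in G}\xi_e.$$

They coincide in the mean-corrected setting. In the plain setting, expanding $x_ix_j$ gives

$$Y_G-Z_G=\sqrt{\frac{f}{(1-f)N}}\sum_id_i\xi_i,\qquad \mathrm E(Y_G-Z_G)^2\le\frac{4fV(G)}N,\tag{5}$$

because $\mathrm E\xi_i\xi_j=-1/(m-1)$ for $i\ne j$. In both settings, then, $Y_G-Z_G\to0$ in $L^2$ whenever $V(G)=O(N)$.

**Lemma 1.** *Let $F\to0$ and $\lambda\to\infty$. Let $G_1,G_2,G_3$ be edge-disjoint graphs with $|G_l|/N\to\rho_l<\infty$ and $S(G_l)=O(N+N^2/m)$. Then the $Z_{G_l}$ converge jointly in law to independent centred normal variables with variances $\rho_l$, and $\mathrm EZ_{G_l}^2\to\rho_l$.*

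The proof is in appendix A. The condition on $S$ holds for every subgraph of a graph with $|G|=O(N)$ and $V(G)=O(N)$. Since the lemma applies to every sequence of graphs, it holds uniformly over families with common implied constants.

Call a family $\mathcal G$ of $N$-edge graphs *rich* if

$$\max_{G\in\mathcal G}V(G)=O(N),\qquad\ln|\mathcal G|\ge N\Lambda-o(M).$$

There are at most $(e/F)^N$ graphs with $N$ edges, and a fraction at most $F^{|J|}$ of them contain a given edge set $J$. The corresponding fraction of a rich family is therefore at most $F^{|J|}e^{o(M)}$.

Fix $\theta\in\mathbb R$ and $b>0$. We penalise omissions by the factor $h(y)=\exp(-b\mathbf 1_{[y>\theta]})$, and set

$$\epsilon'=\Phi(\theta),\qquad\bar h=\epsilon'+(1-\epsilon')e^{-b},\qquad\delta'=(1-\epsilon')e^{-b}/\bar h.$$

As $b$ varies, $\delta'$ takes every value in $(0,1-\epsilon')$. Define

$$\ell_G(\mathbf x)=\frac{h(Y_G(\mathbf x))}{\mathrm Eh(Y_G)},\qquad A=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\prod_{\mu=1}^M\ell_G(\mathbf x^\mu).$$

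**Lemma 2.** *Assume (4). If $\mathcal G$ is rich and $\alpha K(\delta',\epsilon')<1$, then w.h.p. $\ln A\ge-o(M)$.*

The proof controls all partial overlaps with a planted solution, as in the refined second moment method of Venkataramanan and Tatikonda (2017). It then uses concentration to amplify a small probability, following Frieze (1990).

*Proof.* Let $g=h/\bar h$ and let $\gamma$ be standard normal. Then $\mathrm Eg(\gamma)=1$ and $\mathrm E[g(\gamma)\ln g(\gamma)]=K'$, where $K'=K(\delta',\epsilon')$. For $0\le\rho\le1$ put

$$g_\rho(z)=\mathrm Eg\big(z+\sqrt{1-\rho}\,\gamma\big),\qquad K_\rho=\mathrm E\big[g_\rho(\sqrt\rho\,\gamma)\ln g_\rho(\sqrt\rho\,\gamma)\big].$$

Running the Ornstein–Uhlenbeck semigroup for time $t$ multiplies Gaussian relative entropy by at most $e^{-2t}$ (Bakry et al., 2014, Theorem 5.2.1). With $\rho=e^{-2t}$, this says that $K_\rho\le\rho K'$.

By Lemma 1, $\mathrm Eh(Y_G)\to\bar h$ uniformly on $\mathcal G$. Take $G\in\mathcal G$, $J\subseteq G$ and $\rho=|J|/N$. Uniformly in these choices, and in $G'\in\mathcal G$ with $G'\cap G=J$, we claim that

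$$\mathrm E[\ell_G\ln g_\rho(Z_J)]=K_\rho+o(1),\qquad\mathrm E\Big[\frac{\ell_G\,\ell_{G'}}{g_\rho(Z_J)}\Big]=1+o(1).\tag{6}$$

To see this, pass to a subsequence on which $\rho$ converges, and apply Lemma 1 to $J$, $G\setminus J$ and $G'\setminus J$. The integrands are bounded, and their discontinuities (jointly with $\rho$) have limiting probability zero. In the limit, $\ell_G$ and $\ell_{G'}$ are independent given $Z_J$, each with conditional mean $g_\rho(Z_J)$. This gives (6).

Let $\mathrm P_G$ be the law under which the patterns are independent with density $\ell_G$ relative to their original law. Write $A=\sum_{J\subseteq G}A_J$, where $A_J$ collects the terms $G'$ with $G'\cap G=J$. Put $R_J=\prod_\mu g_\rho(Z_J(\mathbf x^\mu))$ and fix $\tau>0$. The first part of (6) and concentration give

$$\mathrm P_G\big(R_J>e^{M(\rho K'+\tau)}\big)\le e^{-cM}.$$

The second part gives $\mathrm E_G[A_J/R_J]\le F^{|J|}e^{o(M)}$, and therefore

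$$\mathrm P_G\big(A_J/R_J>F^{|J|}e^{\tau M}\big)\le e^{-cM}.$$

There are only $2^N=e^{o(M)}$ sets $J$, and eventually $MK'\le N\Lambda$. Hence, w.h.p. under $\mathrm P_G$ and uniformly in $G$,

$$A\le\sum_{J\subseteq G}\exp\big(\rho(MK'-N\Lambda)+2\tau M\big)\le e^{3\tau M}.$$

The average of the laws $\mathrm P_G$ has density $A$, so it gives the event $A<1/2$ probability at most $1/2$. For large $m$ it thus gives $1/2\le A\le e^{3\tau M}$ probability at least $1/3$. Under the original law it follows that

$$\mathrm P(A\ge1/2)\ge e^{-3\tau M}/3.$$

Replacing one pattern changes $\ln A$ by at most $b$. Since $\tau$ is arbitrary, the upper concentration bound forces $\mathrm E\ln A\ge-o(M)$. The lower concentration bound finishes the proof. ∎

*Proof of Theorem 2(a).* A uniformly random $N$-edge graph has hypergeometric degrees, so $\mathrm EV(G)\le2N$. The graphs with $V(G)\le4N$ make up at least half of all $N$-edge graphs and form a rich family.

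Choose $\theta$ and $b$ so that $\epsilon'<\epsilon$, $\delta'<\delta$ and $\alpha K(\delta',\epsilon')<1$. Accept a pattern when $Y_G\le\theta$. Every graph in the family then has $p_{01}=\epsilon'+o(1)$.

Under $\mathrm P_G$ the patterns are omitted independently with probability $\delta'+o(1)$. The part of $A$ contributed by graphs with $p_{10}>\delta$ therefore has expectation at most $e^{-cM}$, and is w.h.p. below $e^{-cM/2}$. By Lemma 2 it cannot be all of $A$. ∎

### 2.3 Discrimination without omission errors

For part (b) we make the penalty steeper, one pattern at a time, and then prune the few synapses that still cause omissions. Adding constraints singly to a truncated free energy is a method from the theory of the Ising perceptron (Talagrand, 1999; Xu, 2021; Nakajima and Sun, 2023). The last of these works also uses a division into blocks. Here the blocks serve to recover independence in a quadratic energy.

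Choose $\theta$ so that $\epsilon'=\Phi(\theta)<\epsilon$ and

$$\eta=\tfrac13\big(1/\alpha-\ln(1/\epsilon')\big)>0.$$

The hypothesis of (b) lets us choose an integer $L$ with

$$\ln(\lambda\Lambda)=o(L),\qquad L=o(\lambda),\qquad L\le(\ln k)^2,\tag{7}$$

and it then gives $\ln L=o(\Lambda)$. After decreasing $N$ by less than $L$, we may assume that $N'=N/L$ is an integer. Divide the neurons into $L$ blocks of size $m'=\lfloor m/L\rfloor$, leaving fewer than $L$ unused. Put $\sigma'=\sigma/\sqrt L$ and $k_0=\lceil fm'-3\sqrt k\rceil$.

Let $\mathcal G$ consist of the unions of one $N'$-edge graph $G_l$ in each block, subject to

$$V(G_l)\le8N',\qquad\mathrm E\exp\big(3|H_{G_l}-\mathrm EH_{G_l}|/\sigma'\big)\le1000.\tag{8}$$

In (8), $V$ is computed within the block, and the pattern is a uniform $k_0$-subset of the block.

This family is rich. For a uniformly random $G_l$ and a fixed subset, $H_{G_l}$ is hypergeometric with mean asymptotic to $\sigma'^2\to\infty$. The expectation in (8) therefore has average at most $2e^{9/2}+o(1)<250$. By Markov's inequality, each condition in (8) excludes at most a quarter of the block graphs. Consequently

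$$\ln|\mathcal G|\ge N\Lambda-O(N\ln L)=N\Lambda-o(M),\qquad V(G)\le8N+L(2N'/m')^2=O(N).$$

The next lemma, proved in appendix B, says that a new pattern is seldom rejected by nearly all members of a large collection of these graphs.

**Lemma 3.** *There are constants $c,C>0$, depending only on $\alpha,\eta,\theta$, such that the following holds for large $m$. If $\pi$ is a probability measure on $\mathcal G$ with all atoms at most $e^{-\eta M}$, then*

$$\mathrm P\big(\pi\{G:Y_G(\mathbf x)\le\theta\}<e^{-t}\big)\le Ce^{-ct}\qquad(0\le t\le L).$$

*Proof of Theorem 2(b).* Fix $b>0$. Let $T=(\lambda\Lambda)^2$ and $h_1(y)=h(y)e^{-T(y-\theta)_+}$. For $0\le\nu\le M$ define

$$\Xi_\nu=\sum_{G\in\mathcal G}\prod_{\mu\le\nu}h_1(Y_G(\mathbf x^\mu))\prod_{\mu>\nu}h(Y_G(\mathbf x^\mu)),\qquad\Gamma_\nu=\max\{\ln\Xi_\nu,\eta M\}.$$

The sequence $\Gamma_\nu$ is non-increasing. Since $K(\delta',\epsilon')\le\ln(1/\epsilon')$, Lemma 2 applies, and w.h.p.

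$$\Gamma_0\ge N\Lambda+M\ln\epsilon'-o(M)\ge2\eta M.$$

To bound one step, condition on all patterns except $\mathbf x^\nu$, and weight each graph by the product of its other $M-1$ factors. Each weight is at most one. If their total is at most $e^{\eta M}$, then $\Gamma_{\nu-1}=\Gamma_\nu$. Otherwise the normalised weights form a measure $\pi$ to which Lemma 3 applies.

In the latter case write $\pi[\cdot]$ for the average over $G$, and evaluate $Y_G$ at $\mathbf x^\nu$. Put

$$W=-\ln\pi[h_1(Y_G)],\qquad W_0=-\ln\pi\{Y_G\le\theta\}\ge W.$$

Because $h\le h_1+e^{-b}$, we have $\Gamma_{\nu-1}-\Gamma_\nu\le\ln(1+e^{W-b})$. The expectation of the right side is at most

$$e^{-b/2}+\mathrm E\big[(1+W_0)\mathbf 1_{[b/2<W_0\le L]}\big]+\mathrm E\big[(1+W)\mathbf 1_{[W_0>L]}\big].$$

By Lemma 3, the first two terms sum to at most $Ce^{-cb}$, with constants independent of $b$. Jensen's inequality gives $W\le b+T\pi[(Y_G-\theta)_+]$, and $\mathrm EY_G^2=O(1)$ uniformly. By Cauchy–Schwarz, Lemma 3 and (7), the last term is $O((b+T)e^{-cL})=o(1)$.

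Summing over $\nu$ and applying Markov's inequality yields

$$\mathrm P(\Xi_M\le1)\le Ce^{-cb}/\eta+o(1).$$

If $\Xi_M>1$, some $G\in\mathcal G$ satisfies

$$\sum_\mu\big(Y_G(\mathbf x^\mu)-\theta\big)_+\le\frac{\ln|\mathcal G|}{T}=O(M/T).\tag{9}$$

The existence of such a graph does not involve $b$. Letting $b\to\infty$ shows that it exists w.h.p.

Take this graph and set $\Theta=\lambda+\theta\sigma+1$, which is positive for large $m$. For each learned pattern with energy above $\Theta$, delete synapses inside that pattern until it is accepted. In the plain setting a deletion never raises an energy, so at the end $p_{10}=0$.

Pattern $\mu$ requires at most $\sigma(Y_G(\mathbf x^\mu)-\theta)_+$ deletions, so by (9) their total is $O(\sigma M/T)$. The expected number of deleted synapses inside an independent pattern is

$$O(f^2\sigma M/T)=O(\sigma\lambda\Lambda/T)=o(\sigma).$$

Hence $p_{01}=\Phi(\theta)+o(1)<\epsilon$. ∎

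### 2.4 Synaptic and network capacity

Let $I$ be the information in bits conveyed by one answer when familiar and novel queries are equally likely. Sacramento and Wichert (2012) count $2M$ queries and both directions of each synapse. In our notation their network capacity is $2IM/m^2$ and their synaptic capacity is $IM/N$.

**Corollary.** *Suppose that $m^2\ln k/k^2\ll M\ll m^2$ and $\delta>0$. W.h.p. the least number of functional synapses in an accurate network is*

$$(1+o(1))\,\frac{KM}{\ln(m^2/M)},$$

*whether the weights are real or binary inhibitory. In the plain setting the same holds for $\delta=0$, provided that $M\gg(m/k)^2\ln k\,\ln\ln k$ and $\ln(m^2/M)\gg\ln\ln k$.*

*Proof.* For fixed $\alpha$ take $N\sim M/(\alpha\ln(m^2/M))$. Then $F\to0$ and $\Lambda\sim\ln(m^2/M)$. Also $\lambda\ge cMf^2/\ln k\to\infty$. Thus (4) holds, and the two extra conditions imply those of Theorem 2(b). Apply Theorem 1 for $\alpha>1/K$ and Theorem 2 for $\alpha<1/K$. ∎

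For illustration, let $k=m^p$ with $0<p<1$, and let $M=m^r$ with $2-2p<r<2$. With no omission errors, the optimum is $(2-r)\ln m/\ln(1/\epsilon)$ patterns per synapse to leading order. At $k=\sqrt m$ the Willshaw rule stores about $m\ln m$ patterns. An optimal network with the same weights and read-out stores $m^{3/2}$ patterns at half the synaptic capacity, and $m^{1.99}$ patterns at a synaptic capacity that still diverges.

The network capacity can therefore decay as slowly as we wish while the synaptic capacity diverges. It cannot stay bounded away from zero. Indeed, if $M\ge cm^2$ and $M/N\to\infty$, then $N\Lambda\le N\ln(M/(cN))=o(M)$, and Theorem 1 applies.

Theorem 1 also bounds $M/N$ by $(2+o(1))\ln k/K$ at every load. For $\delta=0$ this is the ratio in (1). We now check, without the binomial approximation, that the Willshaw rule reaches it in the plain setting.

Put $q=\binom k2/\binom m2$ and fix $\lambda_0>\ln(1/\epsilon)$. Choose $M$ so that $\binom k2(1-q)^M\to\lambda_0$, which gives $Mq\sim2\ln k$. The graph $G$ of pairs that were never coactive has $\mathrm E|G|\sim\lambda_0/q$.

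Two disjoint pairs are both active with probability at most $q^2$, so their survival indicators have non-positive covariance. Two adjacent pairs both survive with probability at most $(1-2q+qf)^M=k^{-4+o(1)}$. By the Chebyshev and Markov inequalities, w.h.p. $|G|\sim\lambda_0/q$ and the number $\Delta$ of adjacent pairs of edges is $o(f^{-3})$.

A binomial pattern of rate $f'=(1-k^{-1/3})f$ can be coupled to lie w.h.p. inside a fixed-activity pattern. By Janson's inequality (Janson et al., 2000, chapter 2), it contains no edge of $G$ with probability at most $\exp(-|G|f'^2+\Delta f'^3)$. So the threshold $\Theta=0$ gives $p_{10}=0$ and $p_{01}\le e^{-\lambda_0}+o(1)<\epsilon$, with $M/|G|\sim2\ln k/\lambda_0$. Letting $\lambda_0\downarrow\ln(1/\epsilon)$ proves the claim.

### 2.5 A local learning rule

Theorem 2 selects a graph by a global search. The logarithmic growth of the capacity can also be obtained locally. Give each pair $e$ a trace that starts at $F$ and is multiplied by $1-\beta\xi_e$ at each presentation. At the end of learning, keep the pair as an inhibitory synapse, independently of the others, with probability $\phi(t_e)$, where

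$$t_e=F\prod_{\mu=1}^M(1-\beta\xi_e^\mu),\qquad\phi(t)=\frac t{1+t}.\tag{10}$$

For $\beta=f/(1-f)$ one coincidence erases the trace, as in Willshaw learning. We take instead $\beta=s/\sqrt N$ with $s>0$ fixed, so that $\beta|\xi_e|\le\beta/f\to0$. The product in (10) acts as a likelihood ratio, as in the Bayesian rule of Knoblauch (2011). The final binarisation is in the spirit of the clipped rules cited in the introduction.

**Theorem 3.** *Assume (4) and $\alpha s^2<2$. Let $G$ be produced by (10), and accept a pattern when $Y_G\le\theta$. Then, in probability,*

$$|G|/N\to1,\qquad p_{01}\to\Phi(\theta),\qquad p_{10}\to1-\Phi(\theta+s).$$

*In particular, let $\delta>0$ and $z_u=\Phi^{-1}(1-u)$. If $\alpha<2/(z_\delta+z_\epsilon)^2$, suitable $s$ and $\theta$ give an accurate network w.h.p.*

We need the following estimates, derived in appendix C. They also apply with one or two patterns removed, since only $M\sim\alpha N\Lambda$ is assumed.

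**Lemma 4.** *Under the hypotheses of Theorem 3, for distinct pairs $e,e'$ and some $c>0$,*

$$\mathrm Et_e\sim F,\qquad\mathrm E\,t_et_{e'}\sim F^2,\qquad\mathrm E\big[t_e\mathbf 1_{[t_e>F^c]}\big]=o(F),\qquad\mathrm EV(G)=O(N).$$

*Proof of Theorem 3.* Let $\chi_e=\mathbf 1_{[U_e\le\phi(t_e)]}$ indicate the edges, with independent uniform variables $U_e$. Lemma 4 gives $\mathrm E\chi_e\sim F$ and $\mathrm E\chi_e\chi_{e'}\le(1+o(1))F^2$, so $|G|/N\to1$ in probability. Also $V(G)/N$ is bounded in probability. Lemma 1 and (5), applied conditionally on $G$, give the limit of $p_{01}$.

Let $G'$, $t'_e$ and $\chi'_e$ be obtained by leaving out $\mathbf x^1$ and keeping the same $U_e$. Write $\xi=\xi^1$ and $r_e=(\chi'_e-\chi_e)\xi_e\ge0$. Given the patterns, the $r_e$ are independent and

$$\mathrm P(\chi_e\ne\chi'_e\mid\mathcal S)=\frac{\beta t'_e|\xi_e|}{(1+t_e)(1+t'_e)}.\tag{11}$$

The traces $t'_e$ are independent of $\xi$, and $t_e\le2t'_e$. Lemma 4 and the moments (12) of appendix A therefore give

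$$\mathrm Er_e\sim\beta F,\qquad\mathrm Er_e^2=O(\beta F/f)=o(F),\qquad\mathrm Er_er_{e'}\le(1+o(1))\beta^2F^2\,\mathrm E\xi_e^2\xi_{e'}^2.$$

The last expectation tends to one for disjoint pairs. It is $O(1/f)$ for adjacent pairs, which form a fraction $O(1/m)$ of all cases. Thus $N^{-1/2}\sum_er_e$ has mean $s+o(1)$ and second moment at most $s^2+o(1)$. Writing $o_P(1)$ for a term that vanishes in probability, we obtain

$$Z_G(\mathbf x^1)=Z_{G'}(\mathbf x^1)-s+o_P(1).$$

In the plain setting we must also control the linear term in (5). For $G'$ it vanishes, because $G'$ is independent of $\mathbf x^1$. By (11), replacing $G'$ by $G$ changes it in $L^1$ by

$$O\big(\sqrt{f/N}\,\beta N\,\mathrm E\,\xi_1^2|\xi_2|\big)=O(f)=o(1).$$

So $Y_G(\mathbf x^1)=Z_G(\mathbf x^1)+o_P(1)$ in both settings.

Now let $G''$ leave out both $\mathbf x^1$ and $\mathbf x^2$. The analogue of (11) gives $\mathrm E|G'\triangle G''|=O(\beta N)=o(N)$. Both graphs are independent of $\mathbf x^1$. Lemma 1 with variance zero then shows that $Z_{G'}(\mathbf x^1)-Z_{G''}(\mathbf x^1)=o_P(1)$. By symmetry,

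$$Y_G(\mathbf x^\mu)=Z_{G''}(\mathbf x^\mu)-s+o_P(1)\qquad(\mu=1,2).$$

These two energies converge to independent normal variables of mean $-s$ and variance one. By exchangeability, the mean of $p_{10}$ tends to $1-\Phi(\theta+s)$ and its variance tends to zero.

For the last assertion, choose $s>z_\delta+z_\epsilon$ with $\alpha s^2<2$, and then $\theta\in(z_\delta-s,-z_\epsilon)$. ∎

At $\delta=\epsilon=0.01$ the optimal $\alpha$ is about $0.22$, and the local rule reaches about $0.092$. In general it attains the fraction $2K/(z_\delta+z_\epsilon)^2$ of the optimum. For fixed $\delta$, this fraction tends to $1-\delta$ as $\epsilon\to0$.

## 3 Discussion

The diverging synaptic capacity found by Sacramento and Wichert (2012) is not tied to the small load of the Willshaw rule. It persists at all loads of larger order that are $o(m^2)$, and its optimal value is proportional to $\ln(m^2/M)$. To leading order, all the information lies in the placement of the synapses, so graded weights and mixed signs bring no gain. With the mean-corrected energy, these conclusions extend to dense coding and to binomial activity levels.

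The results are asymptotic and concern noiseless queries. We have no efficient algorithm for finding the optimal graphs of Theorem 2. The local rule is efficient, but it keeps a graded trace during learning, makes some omission errors and loses a constant factor. Finally, optimal discrimination with no omissions is proved here only in the plain setting, either at the Willshaw load or when $\lambda$ and $\Lambda$ both grow faster than $\ln\ln k$. In the remaining cases of (4), Theorem 2(a) gives an arbitrarily small omission rate, and we do not know whether it can always be made zero.

## Appendix A. Derivation of the energy distribution

We have $|\xi_i|\le f^{-1/2}$, $\mathrm E|\xi_i|\le2\sqrt f$ and $\mathrm E\xi_i^2=1$. Since $k\to\infty$, the law of any four coordinates under fixed activity has density $1+o(1)$ relative to their binomial law. In both models it follows that

$$\mathrm E\xi_e^2\to1,\qquad\mathrm E|\xi_e|^3=O(1/f),\qquad\mathrm E\xi_e^2\xi_{e'}^2=\begin{cases}1+o(1)&e,e'\text{ disjoint},\\O(1/f)&e,e'\text{ adjacent}.\end{cases}\tag{12}$$

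We use Theorem 2.1 of de Jong (1987). Let $Q=\sum_{i<j}Q_{ij}$, where $Q_{ij}$ is a function of the $i$th and $j$th members of an independent family and has conditional mean zero given either one. If $\mathrm{Var}\,Q=1$, $\max_i\sum_j\mathrm{Var}\,Q_{ij}\to0$ and $\mathrm EQ^4\to3$, then $Q$ is asymptotically standard normal.

*Proof of Lemma 1.* Consider binomial activity first. Let $G=G_1\cup G_2\cup G_3$ and $S=S(G)=O(N+N^2/m)$. By the Cramér–Wold device it suffices to treat $Q=N^{-1/2}\sum_{e\in G}b_e\xi_e$, where $b_e$ is a fixed constant on each $G_l$. The $\xi_e$ are orthonormal, so the variance has the required limit, which we may assume to be positive. The row condition holds because $\max_id_i\le\sqrt S=o(N)$.

A quadruple of edges contributes to $\mathrm EQ^4$ only if it covers each of its vertices at least twice. Two disjoint doubled edges contribute $3(\mathrm EQ^2)^2+o(1)$ in total. The other possibilities, before division by $N^2$, are:

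- one edge repeated four times, contributing $O(N/f^2)$;
- two adjacent doubled edges, or a triangle with one edge doubled, contributing $O(S/f)$;
- four-cycles, contributing $O(1)$ each.

Let $c_{uv}$ count the common neighbours of $u$ and $v$, so that $\sum_{u,v}c_{uv}=S$. The number of four-cycles is at most $\sum_{u,v}c_{uv}^2$. Pairs with $\min\{d_u,d_v\}\le S^{1/3}$ contribute at most $S^{4/3}$ to this sum. The others contribute at most $(\sum_{d_u>S^{1/3}}d_u)^2\le S^{4/3}$. The listed terms therefore total

$$O\Big(\frac1\lambda+\frac1{Nf}+\frac1k+N^{-2/3}+F^{2/3}\Big)=o(1),$$

and de Jong's theorem applies.

For fixed activity, order the neurons uniformly at random. Let $\mathbf x$ activate the first $k$ and let $\mathbf y$ activate the first $k^*$, where $k^*$ is an independent binomial variable with parameters $m$ and $f$. Then $\mathbf y$ is a binomial pattern. Denote its standardised entries by $\zeta_i$, and put $\Delta_e=\xi_e-\zeta_e$.

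We have $\mathrm E[(\xi_1-\zeta_1)^2\mid k^*]\le2|k^*-k|/k$. Given $k^*$ and the rank of one neuron, the second moments of $\xi_j$ and $\zeta_j$ at any other neuron are $O(1+k^*/k)$. Since $\Delta_{12}=(\xi_1-\zeta_1)\xi_2+\zeta_1(\xi_2-\zeta_2)$, this gives $\mathrm E\Delta_{12}^2=O(k^{-1/2})$.

The identities $\sum_i\xi_i=0$ and $\sum_i\xi_i^2=m$ imply

$$\sum_{j\ne1}\Delta_{1j}=-\xi_1^2-\zeta_1\sum_{j\ne1}\zeta_j,\qquad\sum_e\Delta_e=-\frac m2-\sum_e\zeta_e.$$

These sums have second moments $O(m)$ and $O(m^2)$. Expanding their squares and using exchangeability gives first $\mathrm E\Delta_{12}\Delta_{13}=O(1/m)$ and then $\mathrm E\Delta_{12}\Delta_{34}=O(1/m^2)$. Hence

$$\frac1N\,\mathrm E\Big(\sum_{e\in G_l}\Delta_e\Big)^2=O\Big(k^{-1/2}+\frac S{Nm}+\frac N{m^2}\Big)=o(1),$$

which transfers both conclusions to fixed activity. ∎

## Appendix B. Derivation of the acceptance bound

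*Proof of Lemma 3.* Let $k_l$ be the activity in block $l$. By Chernoff's bound, with probability at least $1-2Le^{-3L}\ge1-e^{-L}$ we have $|k_l-fm'|\le3\sqrt k$ for every $l$. We condition on such a vector $(k_l)$. The blocks then carry independent uniform subsets, and all estimates below are uniform in $(k_l)$.

The mean energy of block $l$ is $\lambda_l=N'\binom{k_l}2/\binom{m'}2$, for every graph. We have

$$k_l(k_l-1)=f^2m'(m'-1)+2fm'(k_l-fm')+O(k),\qquad\Big|\sum_l(k_l-fm')\Big|\le L.$$

It follows that $\sum_l\lambda_l-\lambda=O(NL^2k/m^2)=O(\sigma L^2\sqrt F)=o(\sigma)$. With $D_l(G)=(H_{G_l}-\lambda_l)/\sigma'$, we obtain

$$Y_G=L^{-1/2}\sum_lD_l(G)+o(1).\tag{13}$$

The centred variables $D_l$ have two properties.

*Exponential moment.* Choose a uniform $k_0$-subset of the active neurons of block $l$. Its conditional mean energy is $H_{G_l}$ times $\binom{k_0}2/\binom{k_l}2=1-o(1)$. Jensen's inequality and (8) give $\mathrm Ee^{2|D_l(G)|}\le1000$.

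*Separation.* Put $\kappa=\alpha\eta/10$, and say that $G$ and $G'$ *differ in block $l$* if $|G_l\setminus G'_l|\ge\kappa N'$. Lemma 1 and (5) apply within a block, since $FL\to0$ and $\lambda/L\to\infty$. For graphs that differ in block $l$, every subsequential limit of $D_l(G)-D_l(G')$ is therefore centred normal with variance at least $2\kappa$. Hence

$$\mathrm P\big(|D_l(G)-D_l(G')|\ge1\big)\ge c.\tag{14}$$

Now fix $0<u\le\sqrt L/2$ and put $v=u/\sqrt L$. Reveal the blocks one at a time. On revealing block $l$, multiply the current measure on $\mathcal G$ by $e^{-vD_l}$ and renormalise, starting from $\pi$. Partial energies lie in $[0,N]$ and $v\le\sigma'$. Every measure $\tilde\pi$ reached in this way thus has atoms at most $e^{N-\eta M}\le e^{-\eta M/2}$.

For a given $G$, the number of graphs $G'$ with $|G\setminus G'|\le2\kappa N$ is at most $\exp(2\kappa N\Lambda+O(N))\le e^{\eta M/4}$. So two independent draws from $\tilde\pi$ differ in at least $\kappa L$ blocks with probability at least $1/2$. Consequently there are at least $\kappa L/4$ blocks in each of which they differ with probability at least $\kappa/4$. In each of the first $\lceil\kappa L/4\rceil$ steps we choose such a block, for the current measure, that has not yet been revealed. We then reveal the remaining blocks in any order.

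Consider one step, with current measure $\tilde\pi$ and block $l$. Put

$$\bar D=\tilde\pi[D_l],\qquad Q=\tilde\pi^{\otimes2}\{|D_l(G)-D_l(G')|\ge1\},\qquad R=\tilde\pi[e^{-vD_l}].$$

Given the past, $\mathrm E\bar D=0$ and $\mathrm Ee^{2|\bar D|}\le1000$. In the first $\lceil\kappa L/4\rceil$ steps, (14) also gives $\mathrm EQ\ge c$.

We have $e^{-y}\ge1-y+(v^2/12)\mathbf 1_{[|y|\ge v/2]}$ and $\tilde\pi\{|D_l-\bar D|\ge1/2\}\ge Q/2$. Taking $y=v(D_l-\bar D)$ and averaging yields

$$\ln R\ge-v\bar D+v^2Q/48.$$

For $0<q\le1$, the inequality $e^y\le1+y+y^2e^{|y|}$ now gives, conditionally on the past,

$$\mathrm ER^{-q}\le1-qv^2\,\mathrm EQ/48+Cq^2v^2.$$

The product of the successive factors $R$ is $\Psi=\pi[\exp(-v\sum_lD_l)]$. Thus $\mathrm E\Psi^{-q}\le\exp(-cqu^2+Cq^2u^2)$. Taking $q$ to be a small constant and using Markov's inequality, we find $c_1,c_2>0$ such that

$$\mathrm P\big(\Psi<e^{c_1u^2}\big)\le e^{-c_2u^2}.$$

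The exponential moment also gives $\mathrm Ee^{-2vD_l}\le1+Cv^2$. So for some $C_1\ge4$ we have $\pi[\exp(-2v\sum_lD_l)]\le e^{C_1u^2}$, except with probability at most $e^{-u^2}$. Outside these two exceptional events, (13) and Cauchy–Schwarz give

$$e^{c_1u^2}\le\Psi\le e^{u(|\theta|+1)}+\big(\pi\{Y_G\le\theta\}\,e^{C_1u^2}\big)^{1/2}.$$

Once $u$ exceeds a constant, this forces $\pi\{Y_G\le\theta\}\ge e^{-C_1u^2}$. Set $t=C_1u^2$, add the probability $e^{-L}\le e^{-t}$ excluded at the start, and enlarge $C$ to cover bounded $t$. ∎

## Appendix C. Derivation of the trace statistics

*Proof of Lemma 4.* For distinct pairs $e,e'$ and any function with $|\psi(z)|\le|z|$, we first show that

$$\mathrm E\xi_e=O(1/m),\qquad\mathrm E[\psi(\xi_e)\xi_{e'}]=O(1/m).\tag{15}$$

Both expectations vanish for binomial activity. For fixed activity the first equals $-1/(m-1)$, and

$$\mathrm E[\xi_3\mid\xi_1,\xi_2]=-\frac{\xi_1+\xi_2}{m-2},\qquad\mathrm E[\xi_3\xi_4\mid\xi_1,\xi_2]=\frac{(\xi_1+\xi_2)^2+\xi_1^2+\xi_2^2-m}{(m-2)(m-3)}.$$

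The first identity settles the adjacent case, because $\mathrm E(|\xi_1|^3|\xi_2|+\xi_1^2\xi_2^2)=O(1)$. The second is $O(1/m)$, because $\xi_i^2\le m$, and settles the disjoint case.

*First and second moments.* By (15), both $\mathrm Et_e/F$ and $\mathrm Et_et_{e'}/F^2$ have the form $(1+O(\beta/m))^M$. This tends to one, since $M\beta/m=O(\Lambda\sqrt F)\to0$.

*Large traces.* Reweight the patterns by $t_e/\mathrm Et_e$, which keeps them independent. Uniformly for $y=\beta\xi_e$ we have $(1-y)\ln(1-y)=-y+(1/2+o(1))y^2$. Under the new law, $\ln(t_e/F)$ therefore has mean $(\alpha s^2/2+o(1))\Lambda$ and variance $O(\Lambda)$. For $0<c<1-\alpha s^2/2$, Chebyshev's inequality shows that $t_e>F^c$ has probability $o(1)$ under this law. This is the third assertion.

*Degrees.* For $u>0$ and $|\beta z|\le1$, direct calculation gives

$$\phi(u(1-\beta z))-\phi(u)=-\frac{u\beta z}{(1+u)^2}+\varrho_u(z),\qquad|\varrho_u(z)|\le u\beta^2z^2\le u\beta|z|.$$

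Expand the product of two such differences. Every term containing a linear factor is controlled by (15), and the product of the remainders by (12). Each difference has mean $O(\beta/m+\beta^2)$ times its trace value. For $u,u'>0$ it follows that

$$\mathrm{Cov}\big(\phi(u(1-\beta\xi_e)),\,\phi(u'(1-\beta\xi_{e'}))\big)=O\big(uu'(\beta^2/m+\beta^4/f)\big).\tag{16}$$

In $\mathrm E[\phi(t_e)\phi(t_{e'})]$, replace the patterns entering $t_{e'}$ by independent copies, one at a time. After $M$ replacements the expectation factorises. Conditionally on all other patterns, each replacement changes it by a covariance of the form (16). There $u$ and $u'$ are the two traces without the current factor, and $\mathrm E[uu']\sim F^2$ as above. Hence

$$\mathrm{Cov}(\chi_e,\chi_{e'})=O\Big(F^2\Lambda\Big(\frac1m+\frac1{Nf}\Big)\Big).$$

All degrees have the same expectation, so

$$\mathrm EV(G)\le\sum_i\mathrm{Var}\,d_i=O\big(N(1+F\Lambda+\Lambda/k)\big)=O(N).\qquad∎$$
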